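# Irreducible Duality Gaps in Extended Monotropic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extended monotropic program has the form

$$\text{minimize}\ \ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\ \ x\in S,$$

with finite-dimensional blocks $x_i$, closed proper convex functions $f_i$, and a subspace $S$. Its minors are obtained by fixing the variables of some blocks and the prices of others. We call a program irreducible if it has a duality gap and no proper minor has one. Here arbitrary shifts of the variables and linear cost terms are allowed, and a gap is counted whenever the primal or the dual is feasible. For $m\ge2$, we prove that $S$ carries an irreducible program if and only if the base polytope of its block rank function has an interior lattice point. Rockafellar's duality theorem for scalar blocks is a consequence. For two-commodity network flows with arbitrary closed proper convex arc costs, the graphs of irreducible programs are exactly the circuits of the generic rigidity matroid of the plane.

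## 1. INTRODUCTION

The subject of this paper is the extended monotropic programming problem

$$\text{minimize}\ \ f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\ \ x\in S,\tag{1.1}$$

together with its dual

$$\text{maximize}\ \ -g(\lambda)=-\sum_{i=1}^m g_i(\lambda_i)\qquad\text{subject to}\ \ \lambda\in S^\perp.\tag{1.2}$$

The block $x_i$ ranges over $\Re^{n_i}$, the function $f_i$ is closed proper convex with conjugate $g_i$, and $S$ is a subspace of $\Re^n$, where $n=n_1+\cdots+n_m$. The two optimal values are denoted by $f^*$ and $q^*$.

For scalar blocks, Rockafellar [Roc84] proved that $q^*=f^*$ as soon as one of the two problems is feasible. Bertsekas [Ber08] introduced vector blocks, and showed that a feasible problem has no duality gap provided

$$S^\perp+\partial_\epsilon f_1(x_1)\times\cdots\times\partial_\epsilon f_m(x_m)\ \text{ is closed for all feasible $x$ and all $\epsilon>0$.}\tag{1.3}$$

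His applications include multicommodity networks in which the cost of an arc depends only on its total flow. The result was extended to locally convex spaces by Boţ and Csetnek [BoC10], and to cone constraints by Burachik and Majeed [BuM13]. Borwein, Burachik, and Yao [BBY14] weakened (1.3) to a condition that characterizes the absence of a gap under all linear cost terms. Tseng [Tse09] extended the scalar theorem to separable nonlinear constraints.

We ask how much of Rockafellar's theorem can be retained for vector blocks on the strength of the subspace alone. A gap can occur in a single two-dimensional block, and such a gap can be planted in a larger problem. The question is therefore which subspaces can *create* a gap that is absent from all smaller pieces of the problem. The pieces are the minors, in which some blocks have their variables held fixed and others have their prices held fixed. In a network these operations are the deletion and contraction of arcs. We count a gap if it appears after some shift of the variables and some linear change of the cost, with at least one of the two problems feasible.

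The answer depends only on the dimensions $\rho(J)$ of the projections of $S$ on the sets $J$ of blocks. For $m\ge2$, there exist functions $f_i$ that have a gap on $S$, but in no proper minor, if and only if some integer vector $\kappa$ satisfies

$$\sum_{i=1}^m\kappa_i=\dim S,\qquad \sum_{i\in J}\kappa_i<\rho(J)\quad\text{for all }\ \emptyset\ne J\subsetneq\{1,\ldots,m\}.\tag{1.4}$$

If (1.4) has no integer solution, strong duality passes from the proper minors to the whole problem with no constraint qualification. If it has one, we construct a problem on $S$ with $f^*=1$ and $q^*=0$, all of whose proper minors satisfy (1.3). Thus the positive statement extends to no further subspace.

The closest earlier result in spirit is due to Pataki [Pat17], who reduced every badly behaved semidefinite system to one $2\times2$ system. His operations act inside the matrix variable. Ours leave the blocks intact, and there are infinitely many irreducible structures even for two-dimensional blocks.

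Section 2 defines minors and relates (1.4) to a block version of Rockafellar's elementary vectors. It uses a theorem of Lovász [Lov77] on generic hyperplanes, in the way that Lovász and Yemini [LoY82] used it for graph rigidity. Related inequalities occur in the theory of multigraded Chow forms [OsT19]. Section 3 contains two limit arguments, which adapt the conformal decomposition of [Roc84] to unbounded sequences. In Section 4 we combine them with facial reduction, an idea of Borwein and Wolkowicz [BoW81] (see Scott [Sco25] for sums of convex functions). We then give the construction and treat networks.

We follow the terminology of [Roc70], except that $\mathrm{cl}\,h$ always means the function whose epigraph is the closure of that of $h$. The indicator function of a set $C$ is $\delta_C$. We put $M=\{1,\ldots,m\}$, and call $I\subset M$ a *proper subset* if $\emptyset\ne I\ne M$. We write $x_I=(x_i)_{i\in I}$, $f_I(x_I)=\sum_{i\in I}f_i(x_i)$, and $\kappa(I)=\sum_{i\in I}\kappa_i$. For $t\in\Re^m$, we write $t\circ x=(t_1x_1,\ldots,t_mx_m)$. For a subspace $U$ and a convex function $h$, let

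$$U_I=\{x_I\mid x\in U\},\qquad U[I]=\{x_I\mid x\in U,\ x_{M\setminus I}=0\},\qquad (h/U)(x)=\inf_{u\in U}h(x+u).$$

The function $h/U$ is convex, and its conjugate is the conjugate of $h$ plus $\delta_{U^\perp}$.

## 2. MINORS AND THE BASE POLYTOPE

By a *program* we mean the data $(S,f_1,\ldots,f_m)$. Replacing $f(x)$ by $f(a+x)-c'x$ is called a *shift* by $a$ and a *tilt* by $c$. The optimal values then become

$$f^*(a,c)=\inf_{x\in S}\{f(a+x)-c'x\},\qquad q^*(a,c)=\sup_{\lambda\in S^\perp}\{a'(c+\lambda)-g(c+\lambda)\}.$$

**Definition 2.1:** A program is *gap-free* if $q^*(a,c)=f^*(a,c)$ for all $(a,c)$ such that $f^*(a,c)<\infty$ or $q^*(a,c)>-\infty$.

In these terms, Rockafellar's theorem says that programs with scalar blocks are gap-free. The property is unaffected by shifts, tilts, and additive constants. It holds for a program if and only if it holds for the dual program $(S^\perp,g_1,\ldots,g_m)$.

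**Definition 2.2:** Let $M$ be the disjoint union of $I$, $J$, and $J'$, with $I\ne\emptyset$. The corresponding *minor* is the program with functions $f_i$, $i\in I$, and subspace

$$R=\{x_I\mid x\in S,\ x_J=0\}.$$

The minor is *proper* if $I\ne M$. A program is *irreducible* if it is not gap-free and all its proper minors are gap-free.

We have $R^\perp=\{\lambda_I\mid\lambda\in S^\perp,\ \lambda_{J'}=0\}$. Thus the variables are fixed on $J$, the prices are fixed on $J'$, and duality exchanges the two operations. Nonzero fixed values are accounted for by shifts and tilts. A minor of a minor is a minor, so every program that is not gap-free has an irreducible minor. The gap in that minor may be infinite, and may occur at a different shift and tilt.

Let $\rho(J)=\dim S_J$. The *base polytope* of $S$ is

$$P(S)=\{\kappa\in\Re^m\mid \kappa(M)=\rho(M),\ \ \kappa(J)\le\rho(J)\ \text{ for all }J\subset M\}.$$

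An *interior lattice point* is an integer point in the interior of $P(S)$ relative to the hyperplane $\kappa(M)=\rho(M)$, that is, an integer solution of (1.4). For $m\ge2$, taking $J=M\setminus\{i\}$ and $J=\{i\}$ in (1.4) gives

$$1\le\kappa_i\le n_i-1,\qquad i\in M.\tag{2.1}$$

**Definition 2.3:** Let $m\ge2$. A vector $u$ of a subspace $U$ is *indecomposable* in $U$ if $t\circ u\in U$ holds only when $t_1=\cdots=t_m$. An *orthogonal pair* for $S$ consists of a vector $y$ indecomposable in $S$ and a vector $\lambda$ indecomposable in $S^\perp$, such that $\lambda_i'y_i=0$ for every $i$.

All blocks of an indecomposable vector are nonzero. For scalar blocks, the indecomposable vectors are the elementary vectors of full support, and there are no orthogonal pairs.

In the next two proofs, $d=\dim S$, and $V_i$ is the space of linear functionals on $S$ of the form $x\mapsto w_i'x_i$. Thus $\rho(J)=\dim\sum_{i\in J}V_i$. For $y\in S$, we denote by $V_i^y$ the subspace of functionals in $V_i$ that vanish at $y$.

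**Proposition 2.1:** If $m\ge2$ and $S$ has an orthogonal pair, then $P(S)$ has an interior lattice point.

**Proof:** Let $(y,\lambda)$ be the pair. Since $y$ is indecomposable, the common null space of $V_1^y,\ldots,V_m^y$ is the line spanned by $y$. Hence $\sum_iV_i^y$ has dimension $d-1$. The functionals $\ell_i(x)=\lambda_i'x_i$ belong to $V_i^y$. Since $\lambda$ is indecomposable, their only linear relation, up to a scalar, is $\sum_i\ell_i=0$.

Extend $\ell_2,\ldots,\ell_m$ to a basis of $\sum_iV_i^y$, taking each new element from one of the spaces $V_i^y$, and then adjoin $\ell_1$. Let $\kappa_i$ be the number of functionals taken from $V_i^y$, including $\ell_i$. Then $\kappa(M)=d$. For a proper subset $J$, the functionals taken from the blocks in $J$ are linearly independent and vanish at $y$. As $y_J\ne0$, they do not span $\sum_{i\in J}V_i$, so $\kappa(J)<\rho(J)$. **Q.E.D.**

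For the reverse direction we need two known facts about subspaces $W_1,\ldots,W_m$ of a finite-dimensional real vector space.

(1) (Lovász [Lov77]; see [RaW19] for a detailed proof.) If all $W_i$ are nonzero and $\Pi$ is a generic hyperplane through the origin, then for every nonempty $J\subset M$,

$$\dim\sum_{i\in J}(W_i\cap\Pi)=\min\ \sum_{l}\Big(\dim\sum_{i\in J_l}W_i-1\Big),$$

where the minimum is over the partitions of $J$ into nonempty sets $J_l$.

(2) (Rado [Rad42].) If nonnegative integers $\kappa_i$ satisfy $\kappa(J)\le\dim\sum_{i\in J}W_i$ for all $J$, one can choose $\kappa_i$ vectors from each $W_i$ so that all the chosen vectors together are linearly independent.

**Proposition 2.2:** Let $m\ge2$, and let $P(S)$ have an interior lattice point. Then there exist subspaces $Y_i\subset\Re^{n_i}$ and vectors $y\in S$, $\lambda\in S^\perp$ such that:

(a) $0\ne y_i\in Y_i$ and $0\ne\lambda_i\in Y_i^\perp$ for all $i$.

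(b) For every proper minor, with block set $I$ and subspace $R$, the dimension of $R\cap\prod_{i\in I}Y_i$ cannot be decreased by replacing the $Y_i$ with other subspaces of the same dimensions.

**Proof:** Let $\kappa$ be the lattice point, and let the columns of a matrix $A$ form a basis of $S$. Consider block diagonal matrices $B$ with diagonal blocks $B_i$ of size $\kappa_i\times n_i$, so that $BA$ is $d\times d$. Let $\mathcal B$ be the set of those $B$ for which:

- $\det(BA)=0$;
- every $d-1$ rows of $BA$ are linearly independent;
- the vector $y$ spanning $S\cap\ker B$ has all blocks nonzero.

This set is relatively open in $\{B\mid\det(BA)=0\}$.

We first show that $\mathcal B\ne\emptyset$. Each $V_i$ is nonzero, since $\rho(\{i\})>\kappa_i\geq 1$. Choose $y\in S$ generic, so that all $y_i\ne0$ and fact (1) applies to the spaces $V_i^y$. Let $e_j$ be the $j$th unit vector of $\Re^m$. By (1.4), we have $(\kappa-e_j)(J)\le\rho(J)-1$ for every nonempty $J$, including $M$. Adding over the parts of a partition and using fact (1), we get

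$$(\kappa-e_j)(J)\le\dim\sum_{i\in J}V_i^y,\qquad J\subset M.$$

By fact (2), any prescribed $d-1$ rows of $BA$ are independent for some $B$ in the linear space $\{B\mid By=0\}$. They are therefore independent for generic $B$ in this space, and such a $B$ belongs to $\mathcal B$.

For $B\in\mathcal B$, let $\nu=(\nu_1,\ldots,\nu_m)$ span the left null space of $BA$. All its coordinates are nonzero. The derivative of $\det(BA)$ in a direction $\dot B$ is a fixed nonzero multiple of $\sum_i\nu_i'\dot B_iy_i$. In particular, the derivative with respect to each $B_j$ is nonzero. By the implicit function theorem, for every proper subset $I$, the map $B\mapsto(B_i)_{i\in I}$ is open on $\mathcal B$.

For a proper minor with block set $I$ and subspace $R$, the tuples $(B_i)_{i\in I}$ whose block diagonal matrix has the largest possible rank on $R$ form an open dense set. Its preimage is thus open and dense in $\mathcal B$. There are finitely many minors, so some $B\in\mathcal B$ lies in all these preimages. For this $B$ and its vectors $y$ and $\nu$, put $Y_i=\ker B_i$ and $\lambda_i=B_i'\nu_i$. Then $\lambda\in S^\perp$. Each $B_i$ has independent rows because $\kappa_i\le d-1$, so $\lambda_i\ne0$ and (a) holds. The maximality of the ranks gives (b). **Q.E.D.**

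## 3. THE SPLITTING ARGUMENT

Throughout this section $m\ge2$. If $u\in U$ is not indecomposable, then $t\circ u\in U$ for some nonconstant $t$. After adding a constant to $t$ and rescaling, we have

$$t\circ u\in U,\qquad \min_it_i=0,\qquad\max_it_i=1.\tag{3.1}$$

The vector $\mathbf 1-t$ has the same properties. Thus $u$ splits into two vectors of $U$, each of which vanishes on some block. We apply this splitting to sequences.

**Proposition 3.1:** Let $h(x)=\sum_ih_i(x_i)$ with $h_i$ proper convex, and let $U$ be a subspace such that $h_I/U[I]$ is closed and proper for every proper subset $I$. Suppose that $b^k\to b$, that $u^k\in U$ is not indecomposable for any $k$, and that

$$\limsup_{k\to\infty}h(u^k+b^k)\le\alpha,\qquad\alpha\in\Re.$$

Then

$$(h/U)\Big(\frac{p+b}2\Big)\le\frac{h(p)+\alpha}2,\qquad\forall\ p\in\mathrm{dom}(h).$$

**Proof:** Choose $t^k$ for $u^k$ as in (3.1). Along a subsequence, $t^k\to t$, and $t_r^k=0$, $t_s^k=1$ for fixed indices $r,s$. Put $x^k=u^k+b^k$ and

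$$\xi^k=p+t^k\circ(x^k-p),\qquad\eta^k=p+(\mathbf 1-t^k)\circ(x^k-p).$$

Convexity in each block gives

$$h(\xi^k)+h(\eta^k)\le h(p)+h(x^k).\tag{3.2}$$

Let $I=M\setminus\{r\}$. We have $\xi_r^k=p_r$ and $(t^k\circ u^k)_I\in U[I]$, while $\xi^k-t^k\circ u^k$ converges to $\xi=p+t\circ(b-p)$. By the closedness assumption,

$$\liminf_{k\to\infty}h(\xi^k)\ge\alpha_1,\qquad\text{where}\quad\alpha_1=h_r(p_r)+\big(h_I/U[I]\big)(\xi_I).$$

Here $\alpha_1>-\infty$ and $\alpha_1\ge(h/U)(\xi)$. Similarly, $\liminf_kh(\eta^k)\ge\alpha_2$ for some $\alpha_2>-\infty$ with $\alpha_2\ge(h/U)(\eta)$, where $\eta=p+(\mathbf 1-t)\circ(b-p)$. By (3.2), $\alpha_1+\alpha_2\le h(p)+\alpha$. Since $\xi+\eta=p+b$, the convexity of $h/U$ gives the result. **Q.E.D.**

The next proposition will be used to show that certain faces are nonempty.

**Proposition 3.2:** Let $U$ be a subspace with no indecomposable vector, and let $z\in U^\perp$. Let $C_i\subset\{w_i\mid z_i'w_i\le0\}$ be convex sets, and suppose that the distance from some sequence $w^k\in\prod_iC_i$ to $U$ tends to $0$. Then every $j\in M$ belongs to a proper subset $I$ such that the set

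$$Q=\mathrm{cl}\Big(U[I]+\prod_{i\in I}C_i\Big)$$

contains a vector orthogonal to $z_I$.

**Proof:** Since $z'w^k\to0$ and each term $z_i'w_i^k$ is nonpositive, we have $z_i'w_i^k\to0$ for all $i$. Pass to a subsequence for which the subspace

$$Z=\{\zeta\mid \text{the sequence }\zeta'w^k\text{ is bounded}\}$$

has the largest possible dimension. Then $|\zeta'w^k|\to\infty$ for every $\zeta\notin Z$. Let $\mu^k$ be the projection of $w^k$ on $Z^\perp$. Since $U^\perp\subset Z$, we have $\mu^k\in U$. The sequence $w^k-\mu^k$ is bounded, and

$$\text{for every }\zeta,\quad\text{either }\ \zeta'\mu^k=0\text{ for all }k,\quad\text{or }\ |\zeta'\mu^k|\to\infty.\tag{3.3}$$

Choose $t^k$ for $\mu^k$ as in (3.1). Replacing it by $\mathbf 1-t^k$ if necessary, assume that $t_j^k>0$. Along a further subsequence, the support of $t^k$ is a fixed proper subset $I$ containing $j$.

Let $\sigma$ and $\sigma_i$ be the support functions of $Q$ and $C_i$. Then $\sigma=\delta_{U[I]^\perp}+\sum_{i\in I}\sigma_i$, and $\sigma(z_I)=\sigma_i(z_i)=0$. Suppose that no vector of $Q$ is orthogonal to $z_I$. Then $\partial\sigma(z_I)=\emptyset$, so the directional derivative of $\sigma$ at $z_I$ equals $-\infty$ in some direction $\zeta$ ([Roc70], Cor. 23.5.3 and Th. 23.3). It follows that $\zeta\perp U[I]$, and that the limits

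$$\gamma_i=\lim_{s\downarrow0}\frac{\sigma_i(z_i+s\zeta_i)}s,\qquad i\in I,$$

are less than $+\infty$, with at least one equal to $-\infty$.

From $(z_i+s\zeta_i)'w_i^k\le\sigma_i(z_i+s\zeta_i)$ we obtain $\limsup_k\zeta_i'w_i^k\le\gamma_i$. By (3.3), each sequence $\zeta_i'\mu_i^k$, $i\in I$, is therefore identically zero or tends to $-\infty$, and the latter occurs at least once. Hence $\sum_{i\in I}t_i^k\zeta_i'\mu_i^k<0$ for large $k$. This is impossible, because $(t^k\circ\mu^k)_I\in U[I]$. **Q.E.D.**

## 4. IRREDUCIBLE GAP THEOREM

Our main result is the following.

**Proposition 4.1:** Let $m\ge2$, and let $S$ be a subspace of $\Re^{n_1}\times\cdots\times\Re^{n_m}$. The following are equivalent:

(i) There is an irreducible program with subspace $S$.

(ii) $S$ has an orthogonal pair.

(iii) $P(S)$ has an interior lattice point.

When these hold, the program in (i) can be chosen so that $f^*=1$ and $q^*=0$ are both attained, $f_2,\ldots,f_m$ are indicator functions of subspaces, and every proper minor satisfies (1.3) under every shift and tilt.

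**Proof:** Proposition 2.1 shows that (ii) implies (iii). We prove the other two implications.

*(i) implies (ii).* Both statements are symmetric in $S$ and $S^\perp$, so we may assume that the gap occurs with the primal problem feasible. After a shift, a tilt, and the addition of constants, we have $f_i(0)=0$ for all $i$, and $q^*<f^*$. Then $f^*$ is finite and $g_i\ge0$. Put $L=S^\perp$. We claim that

$$g_I/L[I]\ \text{ and }\ f_I/S[I]\ \text{ are closed and proper for every proper subset }I.\tag{4.1}$$

Indeed, the minor with subspace $S_I$ is primal feasible for $a=0$ and every $c$. As it is gap-free, $g_I/L[I]$ is the conjugate of $f_I+\delta_{S_I}$. The minor with subspace $S[I]$ has a primal value in $[f^*,0]$ at $(a,c)=(0,0)$. As it is gap-free, its dual is feasible there, and hence at every $(a,0)$. Thus $f_I/S[I]$ equals the dual value as a function of $a$. It is the supremum of a nonempty family of affine functions, and is finite at $0$. This proves (4.1).

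A tilt by a vector of $L$ preserves all of the above, including $f^*$ and $q^*$. We will apply two such tilts.

*Step 1: A maximal reduction that preserves the gap.* For a subspace $X\subset S$, let

$$H(X)=\{w\mid w_i'x_i=0\ \text{ for all }x\in X\text{ and }i\in M\}.$$

This is a product of subspaces of the blocks, and it is contained in $X^\perp$. Consider two properties of $X$, neither of which is affected by a tilt by a vector of $L$:

(A) $\mathrm{dom}(g)\cap X^\perp\subset c+H(X)$ for some $c\in L$.

(B) $\mathrm{cl}(f/X)\ge f^*$ on $S$.

The subspace $\{0\}$ has both. Choose $X$ of largest dimension with both properties, and write $H=H(X)=\prod_iH_i$. After a tilt we may take $c=0$ in (A), so that

$$\mathrm{dom}(g)\cap X^\perp=\prod_{i=1}^mD_i,\qquad\text{where }\ D_i=\mathrm{dom}(g_i)\cap H_i.\tag{4.2}$$

By (B) and the inequality $\mathrm{cl}(f/X)\le f$, the function $\mathrm{cl}(f/X)$ is finite at $0$, hence proper, and its infimum over $S$ is $f^*$. Its conjugate is $\bar g=g+\delta_{X^\perp}$. The conjugate of $\bar g/L$ is therefore $\mathrm{cl}(f/X)+\delta_S$. Since $L\subset X^\perp$, we obtain

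$$\mathrm{cl}(\bar g/L)(0)=-f^*<-q^*=(\bar g/L)(0).\tag{4.3}$$

In particular, there exist $w^k\in\prod_iD_i$ whose distance to $L$ tends to $0$, with $g(w^k)\to-f^*$.

By (4.3), the origin is a boundary point, relative to $X^\perp$, of $\mathrm{dom}(\bar g/L)=L+\prod_iD_i$. Hence some nonzero $z\in X^\perp$ satisfies $z'w\le0$ on this set. Necessarily $z\in L^\perp=S$. The numbers $s_i=\sup_{w_i\in D_i}z_i'w_i$ are finite and have nonpositive sum. Since $z'w^k\to0$, their sum is $0$, and $z_i'w_i^k\to s_i$ for all $i$.

Thus the residual at $w^k$ of the linear system

$$w\in L\cap H,\qquad z_i'w_i=s_i,\quad i\in M,$$

tends to $0$. The system is therefore solvable, and the distance from $w^k$ to its solution set tends to $0$. Tilt by one of the solutions, and translate $w^k$ and $D_i$ accordingly. This preserves (4.2) and makes every $s_i$ zero. Define

$$X^+=X+\Re z,\qquad H^+=H(X^+),\qquad L^+=L\cap H^+.$$

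The distance from $w^k$ to $L^+$ now tends to $0$.

If $w\in\mathrm{dom}(g)$ is orthogonal to $X^+$, then $w\in\prod_iD_i$ by (4.2). The numbers $z_i'w_i$ are nonpositive and add to zero, so $w\in H^+$. Thus $X^+$ has property (A). By the maximality of $X$, it fails (B). Consequently there exist $\alpha\in\Re$, $b\in S$, and sequences with

$$u^k\in X^+,\qquad b^k\to b,\qquad f(u^k+b^k)\le\alpha<f^*.\tag{4.4}$$

*Step 2: $X^+$ contains a vector indecomposable in $S$.* Otherwise, by (4.1) and (4.4), Prop. 3.1 applies with $h=f$ and $U=S$. For every feasible $p$, it gives $f^*\le(f(p)+\alpha)/2$. Taking the infimum over $p$ contradicts $\alpha<f^*$.

*Step 3: $L^+$ contains a vector indecomposable in $L$.* Assume the contrary. Since $H^+$ is a product of subspaces, no vector is indecomposable in $L^+$ either.

We first show that $\mathrm{dom}(g)\cap H^+\ne\emptyset$. Let $\beta$ be an upper bound for $g(w^k)$, and put

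$$C_i=\{w_i\in D_i\mid g_i(w_i)\le\beta\}.$$

Since all $g_i\ge0$, we have $w^k\in\prod_iC_i$. Fix $j\in M$, and apply Prop. 3.2 with $U=L^+$. It yields a proper subset $I\ni j$ and a vector

$$\bar w\in\mathrm{cl}\Big(L^+[I]+\prod_{i\in I}C_i\Big)\subset\prod_{i\in I}H_i,\qquad z_I'\bar w=0.$$

By (4.1), $(g_I/L[I])(\bar w)\le m\beta$. Hence there exists $v_I\in\mathrm{dom}(g_I)\cap(\bar w+L[I])$. Complete it to a vector $v$ by setting $v_i=w_i^1$ for $i\notin I$. Then $v\in\mathrm{dom}(g)$ and $v\in H+L\subset X^\perp$, so $v\in\prod_iD_i$ by (4.2). The numbers $z_i'v_i$, $i\in I$, are nonpositive, and their sum is $z_I'\bar w=0$. Thus $v_j\in D_j$ and $z_j'v_j=0$. Repeating this for each $j$ and assembling the blocks, we obtain a vector $p\in\mathrm{dom}(g)\cap H^+$.

Next write $w^k$ as a vector of $L^+$ plus a vector tending to $0$. Apply Prop. 3.1 with $h=g$ and $U=L$, and take the infimum over a coset of $L$. For $\Gamma=g/L$, this gives

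$$\Gamma(w/2)\le\frac{\Gamma(w)-f^*}2,\qquad\forall\ w\in\mathrm{dom}(\Gamma).$$

By iteration,

$$\limsup_{l\to\infty}\Gamma(2^{-l}p)\le-f^*.\tag{4.5}$$

Every $v\in2^{-l}p+L$ is orthogonal to $X^+$ and satisfies $v'b=2^{-l}p'b$. Fenchel's inequality and (4.4) give $\alpha\ge v'b^k-g(v)$. Letting $k\to\infty$ and taking the supremum over $v$, we get

$$\alpha\ge2^{-l}p'b-\Gamma(2^{-l}p).$$

With (4.5), this implies $\alpha\ge f^*$, a contradiction.

Since $L^+\subset H(X^+)$, the vectors found in Steps 2 and 3 form an orthogonal pair.

*(iii) implies (i).* We use a variant of the classical example $e^{-\sqrt{uv}}$, namely

$$\phi(u,v)=\max\Big\{0,\ \sup_{0<s\le1}\Big(1-\frac us-sv\Big)\Big\}.$$

This function is closed and convex, and its domain is the half-plane $u\ge0$. It satisfies $\phi(0,v)\ge\phi(0,0)=1$ for all $v$, and $\phi(u,v)=0$ whenever $u>0$ and $4uv\ge1$.

Take $Y_i$, $y$, and $\lambda$ from Prop. 2.2. Put $\hat Y_1=Y_1+\Re\lambda_1$, and $\hat Y_i=Y_i$ for $i\ge2$. Define

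$$f_1(x_1)=\phi(\lambda_1'x_1,\,y_1'x_1)+\delta_{\hat Y_1}(x_1),\qquad f_i=\delta_{Y_i},\quad i\ge2.$$

A feasible $x$ satisfies $\lambda_1'x_1=\lambda'x=0$. Hence $f^*=1$, attained at $x=0$.

The dual cost at the origin is $\inf f=0$. For $\epsilon>0$ and sufficiently large $\tau$, the function $f$ vanishes at $\tau y+\epsilon(\lambda_1,0,\ldots,0)$. Thus $-g(\mu)\le-\epsilon\mu_1'\lambda_1$ for every $\mu\in S^\perp$. Letting $\epsilon\to0$ shows that $q^*=0$.

Now consider a proper minor, with block set $I$ and subspace $R$. For $x\in\mathrm{dom}(f_I)$ and $\epsilon>0$, we show that

$$T=R^\perp+\prod_{i\in I}\partial_\epsilon f_i(x_i)$$

is closed. If $1\notin I$, then $T$ is a subspace. If $1\in I$, let

$$N=R\cap\prod_{i\in I}\hat Y_i,\qquad\pi\xi=(\lambda_1'\xi_1,\ y_1'\xi_1).$$

The image $\pi N$ cannot be the axis $\{0\}\times\Re$. If it were, we would have $N=R\cap\prod_{i\in I}Y_i$, and $y_1'\xi_1$ would not vanish identically on $N$. Replacing $Y_1$ by $\hat Y_1\cap y_1^\perp$, which has the same dimension, would then decrease the dimension of this intersection, contrary to Prop. 2.2(b).

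The map $\pi$ takes $\prod_{i\in I}\hat Y_i$ onto $\Re^2$, so

$$T=N^\perp+\pi'\,\partial_\epsilon\phi(\pi x).$$

If $\pi N=\{0\}$, then $T=N^\perp$. Otherwise $\pi N$ contains a vector with nonzero first coordinate, so $\pi'(1,0)\notin N^\perp$. The recession cone of $\partial_\epsilon\phi(\pi x)$ is the normal cone of $\mathrm{dom}(\phi)$ at $\pi x$, which lies in $\Re\times\{0\}$. By [Roc70], Th. 9.1, the projection of $\pi'\partial_\epsilon\phi(\pi x)$ on $N$ is closed, and hence so is $T$.

A tilt only translates $T$, so the minor satisfies (1.3) under every shift and tilt. By [Ber08], Prop. 4.1 (see also [BBY14], Cor. 3.5), it has no gap whenever its primal is feasible. If the primal is infeasible, the shift $a$ lies outside the polyhedral set $\mathrm{dom}(f_I)+R$, so the primal value is $+\infty$ for all shifts near $a$. When the dual is feasible, its value is the closure of the primal value as a function of $a$, and is thus also $+\infty$. The minor is therefore gap-free. **Q.E.D.**

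### Some Special Cases

A program with one block is gap-free if $S=\{0\}$ or $S=\Re^{n_1}$, because $f_1$ and $g_1$ are conjugate to each other. Combining this with Prop. 4.1, we obtain a restriction on where gaps can originate.

**Proposition 4.2:** An irreducible minor of a program with subspace $S$ has no scalar block, and has at most $\min\{\dim S,\dim S^\perp\}$ blocks.

**Proof:** Let the minor have block set $I$ and subspace $R$. If $|I|=1$, then $R$ and $R^\perp$ are both nonzero. If $|I|\ge2$, we apply Prop. 4.1 and (2.1). In either case $n_i\ge2$ for $i\in I$, and $|I|\le\min\{\dim R,\dim R^\perp\}$. Finally, $\dim R\le\dim S$ and $\dim R^\perp\le\dim S^\perp$. **Q.E.D.**

In particular, a program with only scalar blocks has no irreducible minor, and is gap-free. This recovers Rockafellar's theorem ([Ber08], Prop. 4.7), which was not used above.

If $m\ge2$ and all blocks are two-dimensional, (2.1) forces $\kappa=\mathbf 1$. An irreducible program then exists exactly when $\dim S=m$ and $\rho(J)>|J|$ for every proper subset $J$.

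**Example 4.1: (Networks with Interacting Commodities)**

Take a directed graph with node set $\mathcal N$, arc set $\mathcal A$, and no isolated nodes. Parallel arcs and loops are allowed. Each arc $e$ carries a vector $x_e\in\Re^K$ of commodity flows, at an arbitrary closed proper convex cost $f_e(x_e)$. Let $S$ be the space of circulations. Supplies and demands correspond to a shift.

The minors of this program are the network programs obtained by deleting and contracting arcs. A one-arc minor has subspace $\{0\}$ or $\Re^K$, and is gap-free.

The subspace $S^\perp$ consists of the vectors with $\lambda_e=p_u-p_v$ for $e=(u,v)$, where $p_u\in\Re^K$ are node prices. Its projection on a set $J$ of arcs has dimension $Kr(J)$, where $r(J)$ is the size of a largest forest in $J$. We apply Prop. 4.1 to $S^\perp$. A graph with at least two arcs carries an irreducible $K$-commodity program if and only if there are integers $\kappa_e$ such that

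$$\kappa(\mathcal A)=Kr(\mathcal A),\qquad\kappa(J)<Kr(J)\quad\text{for all }\ \emptyset\ne J\subsetneq\mathcal A.\tag{4.6}$$

For a connected graph, this says that the $K$-fold dilation of its spanning tree polytope has an interior lattice point.

Adding the incidence vector of a spanning tree to $\kappa$ shows that (4.6) persists as $K$ increases. For instance, the complete graph on $2l\ge4$ nodes carries an irreducible program exactly when $K\ge l$. The bound $\kappa\ge\mathbf 1$ forces $K\ge l$, and $\kappa=\mathbf 1$ satisfies (4.6) for $K=l$.

**Proposition 4.3:** A graph as in Example 4.1 carries an irreducible two-commodity program if and only if

$$|\mathcal A|=2|\mathcal N|-2,\qquad|J|\le2|\mathcal N(J)|-3\quad\text{for all }\ \emptyset\ne J\subsetneq\mathcal A,\tag{4.7}$$

where $\mathcal N(J)$ is the set of end nodes of the arcs in $J$.

**Proof:** Both statements fail for a single arc. With at least two arcs, (2.1) forces $\kappa=\mathbf 1$ in (4.6). Each of (4.6) and (4.7) implies that the graph is connected, as is seen by adding the inequalities for its components. Thus $r(\mathcal A)=|\mathcal N|-1$. Now (4.6) implies (4.7) because $r(J)\le|\mathcal N(J)|-1$. Conversely, adding the inequalities (4.7) over the components of $J$ gives $|J|<2r(J)$. **Q.E.D.**

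By Laman's theorem [Lam70], the graphs satisfying (4.7) are the circuits of the generic rigidity matroid of the plane. They include a pair of parallel arcs, the complete graph on four nodes, and all wheels.

The orthogonal pair explains the connection. The prices $p_u$ place the nodes in the plane, and $y_e$ is a multiple $\omega_e$ of the vector $p_u-p_v$ turned through a right angle. Conservation of flow says that the numbers $\omega_e$ form a self-stress of the resulting bar framework.

Our last result identifies the networks in which gaps can be detected two arcs at a time.

**Proposition 4.4:** For a graph as in Example 4.1, the following are equivalent:

(i) Every two-commodity program on the graph whose two-arc minors are gap-free is itself gap-free.

(ii) The underlying undirected graph does not have the complete graph on four nodes as a minor.

**Proof:** A graph that satisfies (4.7) and has more than two arcs has no loops or parallel arcs. It also has no node of degree at most two, since the arcs left after removing that node would violate (4.7). By Dirac's theorem [Dir52], a simple graph of minimum degree at least three has the complete graph on four nodes as a minor. Under (ii), every irreducible minor therefore has two arcs, and (i) follows.

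Suppose that (ii) fails. Place the program constructed in Prop. 4.1 on the complete four-node minor. Give the deleted arcs the cost $\delta_{\{0\}}$ and the contracted arcs the cost $0$. The resulting program on the whole graph has $f^*=1$ and $q^*=0$.

It remains to check its two-arc minors. By Prop. 4.3, only those forming a cycle, with constraint $x_e=\pm x_{e'}$, could fail to be gap-free. If one of the two costs is $0$ or $\delta_{\{0\}}$, the primal and dual problems reduce to those of a single arc. Otherwise both arcs belong to the complete four-node graph. They lie on a common cycle there, so they form a two-arc cycle in a proper minor of the irreducible program, and that minor is gap-free. The sign in the constraint is immaterial, since at least one of the two costs is the indicator function of a subspace. Thus (i) fails. **Q.E.D.**
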